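\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Ha}{\mathcal H}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\def\a{\mathfrak a}
\def\b{\mathfrak b}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\supp}{supp}

\title[A plan-independent Sudakov decomposition]{A plan-independent Sudakov decomposition for arbitrary convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a l.s.c.\ convex function $c:\R^d\to[0,+\infty]$, a probability $\mu\ll\Leb^d$ and an arbitrary probability $\nu$ at finite cost from $\mu$, we construct one Sudakov decomposition which is respected by all minimizers of $\int c(y-x)\,\pi(dxdy)$.

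It consists of disjoint sets $S_\a$, faces $O_\a$ of $c$ and closed sets $T_\a$ such that, with $h=\dim O_\a$,
\begin{itemize}
\item every optimal plan sends a.e.\ $x\in S_\a$ into $T_\a\cap(x+O_\a)$, and for finite $c$ this condition characterizes optimality;
\item a dense family of optimal plans fills these sets, and for such plans the $S_\a$ are essentially cyclically connected;
\item $S_\a$ is parallel to $O_\a$, and the conditional measure of $\Leb^d$ on $S_\a$ has a density with respect to $\Ha^h$. This density is the trace of a locally Lipschitz function which is $\frac1{d-h}$-concave in the directions of transport.
\end{itemize}
This improves a theorem of Bardelloni and Bianchini, in which $c$ is finite and superlinear and, for singular $\nu$, the decomposition depends on the plan. We also show that the sets $S_\a$ cannot always be taken relatively open when $\nu$ has unbounded support.
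\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $c:\R^d\to[0,+\infty]$ be convex and lower semicontinuous, let $\mu,\nu$ be probabilities on $\R^d$, and consider the problem
\begin{equation}\label{E_problem}
\inf\bigg\{\int c(y-x)\,\pi(dxdy),\quad \pi\in\Pi(\mu,\nu)\bigg\},
\end{equation}
where $\Pi(\mu,\nu)$ denotes the plans with marginals $\mu$ and $\nu$. Our only standing assumptions are that $\mu\ll\Leb^d$ and that the infimum is finite. Optimal plans then exist, and if $c$ is not strictly convex there may be many of them.

Sudakov \cite{Su} proposed to cut $\R^d$ into affine pieces on which the cost acts as an affine function. The delicate point is the absolute continuity of the conditional measures, which fails for general affine partitions \cite{AKP}. His program was carried out by Caravenna \cite{Car} for strictly convex norms, by Bianchini and Daneri \cite{BD} for all norms, and by Bardelloni and Bianchini \cite[Theorem 1.1]{BB} for finite convex costs with superlinear growth.

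In the last two works the indecomposable pieces are attached to an optimal plan fixed in advance. They change with that plan \cite[Example 5.1]{BB}, and they constrain only the plans with the same conditional marginals. Independence of the plan is obtained when $\nu\ll\Leb^d$ \cite[Theorem 9.2]{BB}. An extension to costs with infinite values is sketched in \cite[Remark 1.6]{BB}. Particular costs of this kind are treated in \cite{JS}, and needle decompositions for a class of extended-valued Lagrangians in \cite{AM}. For the distance on the line, the whole set of optimal plans is decomposed in \cite{Ley}.

We construct here a decomposition which serves all optimal plans at once, with no further condition on $c$ or $\nu$. Its statement requires two definitions.

A \emph{face} of $c$ is the projection on $\R^d$ of a nonempty extremal face of $\epi c$ contained in the graph of $c$. A \emph{regular directed partition} $\{S_\a,O_\a\}_{\a\in\A}$ is given by a Borel set $S$ such that $\Leb^d\llcorner_S$ is equivalent to $\mu$, a Borel map $x\mapsto\a(x)$ from $S$ to a standard Borel space $\A$, with fibres $S_\a$ (the \emph{cells}), and a Borel family of faces $O_\a$. We require that $S_\a$ lie in a translate of $\aff O_\a$ and that
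\begin{equation}\label{E_regular}
\Leb^d\llcorner_S=\int f_\a\,\Ha^h\llcorner_{S_\a}\,m(d\a),\qquad f_\a>0,
\end{equation}
where $m:=\a_\sharp\mu$ and $h=\dim O_\a$.

A plan disintegrates as $\pi=\int\delta_x\otimes\pi_x\,\mu(dx)$ and as $\pi=\int\pi_\a\,m(d\a)$. Given an optimal plan $\underline\pi$, let $\mu_\a,\underline\nu_\a$ be the marginals of $\underline\pi_\a$, and let $\Pi(\mu,\{\underline\nu_\a\})$ be the set of plans with $\pi_\a\in\Pi(\mu_\a,\underline\nu_\a)$ for a.e.\ $\a$. Following \cite{BD,BB}, we call the partition a \emph{Sudakov decomposition for $\underline\pi$} if every $\pi\in\Pi(\mu,\{\underline\nu_\a\})$ has these two properties.
\begin{itemize}
\item[(S1)] $\pi$ is optimal if and only if $y-x\in O_{\a(x)}$ $\pi$-a.e.
\item[(S2)] If $\pi$ is optimal and $\pi(\Gamma)=1$, there is a $\mu$-negligible set $N$ such that each $S_\a\setminus N$ is \emph{cyclically connected}. This means that any two of its points are the ends $x_0,x_n$ of a chain with
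\begin{equation}\label{E_chain}
(x_i,y_i)\in\Gamma,\quad x_i\in S_\a,\quad y_i-x_i\in O_\a,\quad y_i-x_{i+1}\in O_\a\qquad(0\le i<n).
\end{equation}
\end{itemize}

\begin{theorem}\label{T_main}
There exist a regular directed partition $\{S_\a,O_\a\}$ and a Borel family of closed sets $T_\a\subset\aff S_\a+\aff O_\a$, which up to negligible sets depend only on $c,\mu,\nu$, such that the sets
\[
K(x):=T_\a\cap(x+O_\a),\qquad x\in S_\a,
\]
have the following properties:
\begin{enumerate}
\item every optimal plan is concentrated on $\{y\in K(x)\}$;
\item the optimal plans with $\supp\pi_x=K(x)$ for $\mu$-a.e.\ $x$ are dense, in total variation, among all optimal plans;
\item $O_{\a(x)}$ is the smallest face containing $K(x)-x$, for $\mu$-a.e.\ $x$;
\item $\{S_\a,O_\a\}$ is a Sudakov decomposition for each of the plans in Point (2);
\item if $c$ is finite, every $\pi\in\Pi(\mu,\nu)$ concentrated on $\{y\in K(x)\}$ is optimal.
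\end{enumerate}
\end{theorem}

By Points (2) and (3), neither $K(x)$ nor $O_\a$ can be reduced. The target sets $T_\a$ are needed in Point (5), since the faces alone do not detect optimality in $\Pi(\mu,\nu)$ (Example \ref{Ex_targets}). When $\nu$ is singular, different cells may share their targets.

For strictly convex $c$ the cells and the sets $T_\a$ are points. For $c=0$ there is one cell, and $T_\a=\supp\nu$. Let $\iota_C$ be the function equal to $0$ on a closed convex set $C$ and to $+\infty$ elsewhere. For $c=\iota_C$ the theorem describes all couplings with $y-x\in C$, for instance all minimizers of the $\infty$-Wasserstein problem for a norm.

Our second result makes \eqref{E_regular} quantitative. Writing $\ri$ for the relative interior, define the space-time cells
\[
Z_\a(t):=(S_\a+t\ri O_\a)\cap\big(T_\a-(1-t)\ri O_\a\big),\qquad Z_\a:=\bigcup_{0<t<1}\{t\}\times Z_\a(t).
\]
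Each $Z_\a$ is an open subset of an $(h+1)$-dimensional plane.

\begin{theorem}\label{T_density}
After removing an $m$-negligible set of indices, the sets $Z_\a$ are pairwise disjoint, and there is a Borel family of locally Lipschitz functions $J_\a:Z_\a\to(0,\infty)$ such that:
\begin{enumerate}
\item for every $t\in(0,1)$, the measure $\int J_\a(t,\cdot)\,\Ha^h\llcorner_{Z_\a(t)}\,m(d\a)$ is the restriction of $\Leb^d$ to a Borel set;
\item if $h<d$, then $J_\a^{1/(d-h)}$ is concave on every segment in $Z_\a$ with direction $(1,w)$, $w\in O_\a$; if $h=d$, then $J_\a$ is constant;
\item $f_\a(x)=\lim_{t\searrow0}J_\a(t,x+tw)$ for $\mu$-a.e.\ $x$, with $\a=\a(x)$, and all $w\in\ri O_\a$.
\end{enumerate}
\end{theorem}

The exponent is optimal. Indeed $J_\a=(1-t)^{d-h}$ if $c(v)=\sum_{i>h}v_i^2$, $\mu$ is uniform on the unit cube and $\nu$ is its projection on $\R^h\times\{0\}$.

For absolutely continuous targets we can identify all sets which no optimal plan charges.

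\begin{corollary}\label{C_ac}
Let $\nu\ll\Leb^d$. There is a Borel map $\b:\R^d\to\A$, on whose fibres $\nu$ has conditional measures $\nu_\a\ll\Ha^h\llcorner_{T_\a}$, such that the set
\[
\Gamma^*:=\big\{(x,y):\a(x)=\b(y),\ y-x\in O_{\a(x)}\big\}
\]
has the following properties, whether or not $c$ is finite:
\begin{enumerate}
\item $\pi\in\Pi(\mu,\nu)$ is optimal if and only if $\pi(\Gamma^*)=1$;
\item a Borel set $B$ is negligible for all optimal plans if and only if $B\cap\Gamma^*\subset(N\times\R^d)\cup(\R^d\times N')$ for some $N,N'$ with $\mu(N)=\nu(N')=0$.
\end{enumerate}
Moreover $\{S_\a,O_\a\}$ is a Sudakov decomposition for every optimal plan.
\end{corollary}

Iterating Theorem \ref{T_main} gives the plan-dependent decomposition as well, now for every cost.

\begin{corollary}\label{C_plan}
Every optimal plan has a Sudakov decomposition which refines the partition of Theorem \ref{T_main}.
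\end{corollary}

\begin{remark}
Our cells have positive measure in their affine span, whereas those of \cite{BB} are relatively open. The proof in \cite{BB} is written for compactly supported marginals, and in that setting the cells of Theorem \ref{T_main} can also be taken open (Proposition \ref{P_open}). For unbounded supports openness can fail, even with a finite superlinear cost and $\nu\ll\Leb^d$ (Example \ref{Ex_open}). So the reduction in \cite[Remark 1.3]{BB} does not preserve it, and some weakening such as ours is necessary.

We do not claim Point (5) of Theorem \ref{T_main} when $c$ takes the value $+\infty$. In that case we have (S1) and, if $\nu\ll\Leb^d$, Corollary \ref{C_ac}.
\end{remark}

\subsection{Description of the approach}

Kantorovich potentials need not exist for \eqref{E_problem}, so we start from a \emph{maximal plan}: an optimal plan whose conditional supports, and the dimensions of the faces it uses, are as large as possible. De March and Touzi \cite{DT} use plans of maximal support in a similar way for martingale transport.

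As in \cite{BB}, we regard a pair $(x,y)$ as a motion from time $0$ to time $1$. The motion can be bent at no cost as long as its velocity stays in the face of $y-x$. When two motions meet, their targets can be exchanged, and the new displacements lie in faces containing both old ones. Maximality prevents these faces from being larger. Consequently, the plan which translates each point by a suitably normalized vector of its face is the \emph{unique} solution of an auxiliary convex transport problem. It therefore inherits the Jacobian inequality of McCann \cite{Mc} from smooth approximations of the cost. This takes the place of the cone approximations of \cite{Car,BD,BB}.

Two flows which satisfy this inequality and leave the same set must overlap for small times. Gigli \cite{Gi} and Cavalletti and Huesmann \cite{CH} used this fact to obtain optimal maps. We use it to show that a.e.\ point has a single face. We then use it again, comparing a fixed translation with a random one, to prove the absolute continuity of the conditional measures.

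Finally each affine piece is split into the strongly connected components of a directed graph, as in the decomposition of Dulmage and Mendelsohn \cite{DM} and the cyclical relations of \cite{BC,BD}. Here we borrow a density point argument from Champion and De Pascale \cite{CDP}. The results of \cite{BB} are used only in Proposition \ref{P_open}.

\subsection{Structure of the paper}

Section \ref{S_not} fixes the notation and contains four elementary lemmas. Section \ref{S_max} introduces maximal plans and proves the uniqueness property just described. In Section \ref{S_first} we obtain a first partition, into leaves, and show that it is regular. Section \ref{S_cyc} splits the leaves into cells. Theorem \ref{T_density} is proved in Section \ref{S_dis}. Section \ref{S_proof} contains the proofs of Theorem \ref{T_main} and its corollaries, and the examples. Appendix \ref{S_app} gives the area estimate and recalls a theorem of Kellerer.

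\section{General notations and definitions}\label{S_not}

\subsection{Faces}

If $c(v)<\infty$, let $O(v)$ be the face which has $v$ in its relative interior. It is closed and convex, and $c$ is affine on it. We use the following standard facts \cite[\S18]{Ro}.
\begin{itemize}
\item[(F1)] A face containing $v$ contains $O(v)$. Two nested faces of equal dimension coincide.
\item[(F2)] If $v=\sum\lambda_iv_i$ is a convex combination with positive weights and $c(v)=\sum\lambda_ic(v_i)<\infty$, then all $v_i$ belong to $O(v)$.
\end{itemize}
The space of closed sets carries the Effros Borel structure. The relation $w\in O(v)$ is Borel, since it says that $c(w)+n\,c(v+\frac{v-w}n)=(n+1)c(v)<\infty$ for some integer $n\ge1$. Its sections are closed, so $v\mapsto O(v)$ is Borel \cite[Theorem 18.18]{Ke}.

For a pair of finite cost set
\[
D(x,y):=\Big\{(t,z):0<t<1,\ \ \frac{z-x}t,\ \frac{y-z}{1-t}\in\ri O(y-x)\Big\}.
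\]
This set is convex and contains the open segment from $(0,x)$ to $(1,y)$.

\begin{lemma}\label{L_cross}
Let $0<t<1$ and $z=x_i+tu_i=y_i-(1-t)w_i$ with $u_i,w_i\in O(y_i-x_i)$, $i=1,2$. Then
\[
c(y_2-x_1)+c(y_1-x_2)\le c(y_1-x_1)+c(y_2-x_2).
\]
If equality holds, then $u_1,w_2\in O(y_2-x_1)$.
\end{lemma}

\begin{proof}
We have $c(y_j-x_i)\le tc(u_i)+(1-t)c(w_j)$, with equality for $i=j$. Add the two inequalities with $i\neq j$ and use (F2).
\end{proof}

\begin{lemma}\label{L_null}
Let $O\subset\R^h$ be closed and convex with nonempty interior, and let $Y\subset\R^h$. Then $(Y-O)\setminus(Y-\ri O)$ is $\Leb^h$-negligible.
\end{lemma}

\begin{proof}
An open convex set has positive lower density at each point of its closure. Hence no point of $Y-O$ is a density point of the closed set $\R^h\setminus(Y-\ri O)$.
\end{proof}

\subsection{Measures and transference plans}

\begin{lemma}\label{L_affine}
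Two plans with the same marginals, both concentrated on $\{y-x\in O\}$ for a face $O$, have the same cost.
\end{lemma}

\begin{proof}
On this set $0\le c(y-x)=\psi(y)-\phi(x)$ with $\phi,\psi$ affine. If $\phi_M,\psi_M$ are the truncations at $\pm M$, then $0\le\psi_M(y)-\phi_M(x)\nearrow c(y-x)$. The integral of $\psi_M(y)-\phi_M(x)$ depends only on the marginals.
\end{proof}

\begin{lemma}\label{L_overlap}
Let $X\subset\R^d$ be compact with $\Leb^d(X)>0$, and let $\sigma_1,\sigma_2$ be measures of mass $\delta\Leb^d(X)>0$ on Polish spaces. Suppose that the Borel maps $F^1_t,F^2_t$ take values in the $Ct$-neighborhood $X_{Ct}$ of $X$, and that
\[
(F^i_t)_\sharp\sigma_i\le\delta(1-2t)^{-d}\Leb^d,\qquad 0<t<\tfrac12.
\]
Then for small $t$ there is a nonzero measure on $\{(\omega_1,\omega_2):F^1_t(\omega_1)=F^2_t(\omega_2)\}$ whose marginals are bounded by $\sigma_1$ and $\sigma_2$.
\end{lemma}

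\begin{proof}
If the two images are mutually singular, then $2(1-2t)^d\Leb^d(X)\le\Leb^d(X_{Ct})$, which is false for small $t$. So their minimum is nonzero. Integrate against it the product of the conditional measures of $\sigma_1$ and $\sigma_2$ given $F^1_t$ and $F^2_t$.
\end{proof}

\section{Maximal transference plans}\label{S_max}

Call a finite measure on $\R^d\times\R^d$ \emph{admissible} if it is absolutely continuous with respect to some optimal plan. Countable convex combinations of optimal plans are optimal, so one plan dominates countably many admissible measures.

We will use the following \emph{replacement principle}. Let $\sigma\le\pi$ with $\pi$ optimal, and let $\sigma'$ have the marginals of $\sigma$ and no larger cost. Then $\pi-\sigma+\sigma'$ is optimal, so the two costs are equal and $\sigma'$ is admissible.

\begin{lemma}\label{L_exchange}
Let $\kappa$ be a finite measure on $n$-tuples of pairs $(x_i,y_i)$ whose $n$ marginals are admissible. Suppose that $\kappa$-a.e., with $y_{n+1}=y_1$,
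\begin{equation}\label{E_cycle}
\sum_ic(y_{i+1}-x_i)\le\sum_ic(y_i-x_i).
\end{equation}
Then equality holds $\kappa$-a.e., and each $(x_i,y_{i+1})_\sharp\kappa$ is admissible.
\end{lemma}

\begin{proof}
Write the marginals as $g_i\pi$ with $\pi$ optimal. Let $\kappa_M$ be the restriction of $\kappa/(nM)$ to $\{\max_ig_i(x_i,y_i)\le M\}$. Apply the replacement principle to $\sigma=\sum_i(x_i,y_i)_\sharp\kappa_M\le\pi$ and $\sigma'=\sum_i(x_i,y_{i+1})_\sharp\kappa_M$, and let $M\to\infty$.
\end{proof}

The \emph{test sets} are the sets $\R^d\times B$, with $B$ an open rational ball, and the sets $\{c(y-x)<\infty,\ \dim O(y-x)\ge j\}$, $0\le j\le d$. For a test set $G$ let
\[
X_G(\pi):=\{x:(\delta_x\otimes\pi_x)(G)>0\}.
\]
Up to negligible sets, $X_G$ turns countable convex combinations with positive weights into unions. Combining maximizing sequences for all the numbers $\mu(X_G(\pi))$, we obtain an optimal plan $\hat\pi$ such that $\mu(X_G(\pi)\setminus X_G(\hat\pi))=0$ for all $G$ and all optimal $\pi$. We call such a plan \emph{maximal}, and fix one.

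From now on $K(x):=\supp\hat\pi_x$; the formula in Theorem \ref{T_main} is proved in Corollary \ref{C_support}. Let $h(x)$ be the $\hat\pi_x$-essential supremum of $\dim O(y-x)$. By maximality,
\begin{equation}\label{E_max}
y\in K(x)\quad\text{and}\quad\dim O(y-x)\le h(x)\qquad\text{a.e.\ for every admissible measure.}
\end{equation}
A pair of finite cost is called \emph{inner} if $\dim O(y-x)=h(x)$. For a.e.\ $x$, the inner pairs have positive $\hat\pi_x$-measure.

\begin{lemma}\label{L_carriage}
There is a Borel set $\hat\Gamma\subset\{c(y-x)<\infty\}$ with $\hat\pi(\hat\Gamma)=1$ such that:
\begin{enumerate}
\item if pairs of $\hat\Gamma$ satisfy \eqref{E_cycle}, then equality holds and $\dim O(y_{i+1}-x_i)\le h(x_i)$ for all $i$;
\item if two inner pairs of $\hat\Gamma$ satisfy $D(x_1,y_1)\cap D(x_2,y_2)\neq\emptyset$, then $O(y_1-x_1)=O(y_2-x_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
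By Lemma \ref{L_exchange} and \eqref{E_max}, the $n$-tuples violating (1) are negligible for every coupling of $n$ copies of $\hat\pi$. Theorem \ref{T_Kellerer}, applied for each $n$, gives $\hat\Gamma$.

In (2), equality holds in Lemma \ref{L_cross}. So by (F1) the face $O(y_2-x_1)$ contains both faces $O(y_i-x_i)$. Its dimension is at most $h(x_1)$, hence it equals $O(y_1-x_1)$. This gives one inclusion, and the other is symmetric.
\end{proof}

\subsection{Translations along the faces}

Choose $h$ of the coordinates and write $z=(z',z'')\in\R^h\times\R^{d-h}$. A face is \emph{horizontal} if its affine span is a graph over $\R^h$. In that case $w_e$ denotes the point of the affine span with $w_e'=e$. Every face is horizontal for one of the finitely many choices of $h$ and of the coordinates. We fix such a choice. For $h=0$, a ball in $\R^h$ is a point.

\begin{lemma}\label{L_unique}
Let $\sigma\le\hat\pi$ be concentrated on inner pairs with horizontal face. Let $0\le s<t<1$ and $e\in\R^h$, and let $P,Q$ be Borel functions of $(x,y)$ such that $\sigma$-a.e.
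\[
Q-P=(t-s)w_e,\qquad w_e\in O(y-x),\qquad (t,Q)\in D(x,y),
\]
and $(s,P)\in D(x,y)\cup\{(0,x)\}$. Then $(P,Q)_\sharp\sigma$ is the only optimal plan between its marginals for the l.s.c.\ convex cost
\[
g(z):=c\Big(\frac z{t-s}\Big)+\iota_{\{(t-s)e\}}(z').
\]
\end{lemma}

\begin{proof}
Let $\gamma$ have the same marginals and no larger cost. By gluing, $\gamma=(P_1,Q_2)_\sharp\kappa$, where $\kappa$ couples $\sigma$ with itself and the subscripts refer to the two pairs. By convexity,
\[
c(y_2-x_1)\le s\,c\Big(\frac{P_1-x_1}s\Big)+(t-s)\,g(Q_2-P_1)+(1-t)\,c\Big(\frac{y_2-Q_2}{1-t}\Big),
\]
the first term being absent if $s=0$. Since $c$ is affine on faces, the integral of the right-hand side is at most the cost of $\sigma$. By the replacement principle, equality holds $\kappa$-a.e.\ and $(x_1,y_2)_\sharp\kappa$ is admissible.

By (F2) and (F1), the face $O(y_2-x_1)$ contains $(Q_2-P_1)/(t-s)$ and the $h$-dimensional face $O(y_2-x_2)$. By \eqref{E_max} its dimension is at most $h(x_1)=h$, so it equals $O(y_2-x_2)$. Thus $(Q_2-P_1)/(t-s)$ and $(Q_2-P_2)/(t-s)$ are points of one horizontal face with the same projection $e$. Hence $P_1=P_2$, and $\gamma=(P,Q)_\sharp\sigma$.
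\end{proof}

\begin{lemma}\label{L_flow}
Let $A$ be a Borel set of inner pairs with horizontal face, with $\hat\pi(A)>0$. There exist a compact set $X$ with $\Leb^d(X)>0$, a number $\delta>0$, a measure $\sigma\le\hat\pi\llcorner_A$ with first marginal $\delta\Leb^d\llcorner_X$, and an open ball $E\subset\R^h$ with the following properties. For $\sigma$-a.e.\ pair, all $e\in E$ and all $0<t\le\frac12$, we have $|w_e|\le C$ and $(t,x+tw_e)\in D(x,y)$. Moreover
\begin{equation}\label{E_flow}
(x+tw_e)_\sharp\sigma\le\delta(1-2t)^{-d}\Leb^d,\qquad e\in E,\quad 0<t<\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
For each pair in $A$ we have $(\frac12,x+\frac12w_e)\in D(x,y)$ when $e$ is close to $(y-x)'$. Hence one rational ball $E$ and one constant $C$ work on a subset $A_0$ of positive measure. Smaller values of $t$ follow by convexity.

The first marginal of $\hat\pi\llcorner_{A_0}$ has a density $\rho$, and $\rho\ge\delta$ on a compact set $X$ of positive measure for some $\delta>0$. Let $\sigma$ be the restriction of $(\delta/\rho(x))\,\hat\pi$ to $A_0\cap\{x\in X\}$. Then \eqref{E_flow} follows from Lemma \ref{L_unique}, with $P=x$ and $Q=x+\frac12w_e$, and from Proposition \ref{P_area} with $j_1=0$.
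\end{proof}

The conclusions persist if $X$ and $\delta$ are decreased and $\sigma$ is restricted and scaled accordingly.

\section{Construction of the partition into leaves}\label{S_first}

The next statement is related to \cite[Theorem 2.3]{LMX}, by which a finite convex cost is affine between any two displacements issued from a.e.\ point.

\begin{proposition}\label{P_face}
For $\hat\pi$-a.e.\ inner pair, $K(x)\subset x+O(y-x)$.
\end{proposition}

\begin{proof}
Otherwise, faces being closed, there is a closed rational ball $B$ such that the inner pairs with
\[
O(y-x)\cap B=\emptyset,\qquad\hat\pi_x(x+B)>0
\]
have positive measure. Choose coordinates for which a nonnegligible part of them have horizontal face, apply Lemma \ref{L_flow} to this part, and fix $e\in E$. After decreasing $X$ and $\delta$, there is also a measure $\tau_0\le\hat\pi$ on $\{y-x\in B\}$ with first marginal $\delta\Leb^d\llcorner_X$. Let $\tau$ be the plan between the marginals of $\tau_0$ given by Proposition \ref{P_area} for the cost $c+\iota_B$. It is admissible by the replacement principle, and
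\[
(x+t(y-x))_\sharp\tau\le\delta(1-t)^{-d}\Leb^d.
\]

By Lemma \ref{L_overlap} there is $\kappa\ne0$, with marginals bounded by $\tau$ and $\sigma$, such that $x_1+t(y_1-x_1)=x_2+tw_e$ a.e. By Lemmas \ref{L_cross} and \ref{L_exchange}, the measure $(x_1,y_2)_\sharp\kappa$ is admissible and $O(y_2-x_1)$ contains both $y_1-x_1$ and $O(y_2-x_2)$. Since $h(x)=h$ a.e.\ on $X$, \eqref{E_max} gives $O(y_2-x_1)=O(y_2-x_2)$. Therefore $y_1-x_1\in B\cap O(y_2-x_2)$, and this set is empty.
\end{proof}

It follows that, for a.e.\ $x$, almost all inner pairs issued from $x$ have the same face. We denote it by $O_x$; it can be chosen Borel in $x$. Thus
\begin{equation}\label{E_face}
K(x)\subset x+O_x,\qquad K(x)\cap(x+\ri O_x)\ne\emptyset,\qquad\dim O_x=h(x).
\end{equation}
The \emph{leaf} of $x$ is the couple $\alpha(x):=(O_x,V_x)$, where $V_x$ is the translate of $\aff O_x$ through $x$. Let $\mu_\alpha$ and $\hat\pi_\alpha$ be the conditional measures of $\mu$ and $\hat\pi$ given $\alpha(x)=\alpha$.

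\begin{proposition}\label{P_regular}
For a.e.\ leaf $\alpha=(O,V)$ we have $\mu_\alpha\ll\Ha^{\dim O}\llcorner_V$.
\end{proposition}

\begin{proof}
Let $N$ be the Borel set where $\limsup_{r\to0}r^{-h(x)}\mu_{\alpha(x)}(B(x,r))=\infty$. On a leaf of dimension $h$, the set $N_\alpha:=\{x\in N:\alpha(x)=\alpha\}$ is $\Ha^h$-negligible and carries the singular part of $\mu_\alpha$. It is empty if $h=0$.

Suppose that $\mu(N)>0$. In suitable coordinates, apply Lemma \ref{L_flow} to the inner pairs with $x\in N$ and horizontal face. Fix $e_0\in E$ and let $\lambda$ be the uniform probability on $E$. Lemma \ref{L_overlap} applies to $\sigma$ with the map $x+tw_{e_0}$ and to $\sigma\otimes\lambda$ with the map $x+tw_e$. We obtain $\kappa\neq0$, with marginals bounded by $\sigma$ and $\sigma\otimes\lambda$, under which the two points coincide. By Lemma \ref{L_carriage}(2) the two pairs have the same face. Hence $\kappa$-a.e.
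\[
x_2+t(w_e-w_{e_0})=x_1\in N_{\alpha(x_2)}.
\]
For fixed $(x_2,y_2)$, the left-hand side is an affine bijection from $e\in\R^h$ to $V_{x_2}$. So it belongs to $N_{\alpha(x_2)}$ only on a $\sigma\otimes\lambda$-negligible set. This contradicts $\kappa\ne0$.
\end{proof}

\section{Analysis of the cyclical relation on a leaf}\label{S_cyc}

Fix a leaf $\alpha=(O,V)$ outside a negligible set. Topological notions refer to the planes $V$ and $V+\aff O$, which we identify with $\R^h$. Let $\Sigma_\alpha:=\supp\hat\pi_\alpha$, a subset of $\{y-x\in O\}$. Define the open relation
\[
(x,y)\to(\bar x,\bar y)\quad\Longleftrightarrow\quad\bar y-x\in\ri O.
\]
Among the points of $\Sigma_\alpha$ which lie on a cycle of arrows in $\Sigma_\alpha$, lying on a common cycle is an equivalence relation. Its \emph{classes} are relatively open in $\Sigma_\alpha$, so there are countably many.

\begin{lemma}\label{L_class}
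For $\mu_\alpha$-a.e.\ $x$, we have $\{x\}\times K(x)\subset\Sigma_\alpha$, and all points of $\Sigma_\alpha$ with first coordinate $x$ belong to one class.
\end{lemma}

\begin{proof}
The inclusion and \eqref{E_face} hold on a Borel set $G$ of full measure. For each open rational ball $B$ let $G_B:=\{x\in G:K(x)\cap B\neq\emptyset\}$. By Proposition \ref{P_regular}, a.e.\ $x\in G$ is a density point of every $G_B$ which contains it.

For such an $x$, take $y_0\in K(x)\cap(x+\ri O)$ and any $(x,y)\in\Sigma_\alpha$. The open convex set $y-\ri O$ has $x$ in its closure. So it meets $G_B$ arbitrarily near $x$, for every $B\ni y_0$. Hence there are points $(x_1,y_1)\in\Sigma_\alpha$, arbitrarily near $(x,y_0)$, with $y-x_1\in\ri O$. When they are near enough,
\[
(x,y)\to(x,y_0)\to(x_1,y_1)\to(x,y).\qedhere
\]
\end{proof}

Choose a dense sequence in $\Sigma_\alpha$ which is Borel in $\alpha$ \cite[Theorem 12.13]{Ke}. Let $n(x)$ be the first index of a term in the class selected by $x$, and set
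\[
\a(x):=(\alpha(x),n(x)).
\]
This map is Borel on a set of full measure, because the intermediate points of a path can be taken in the dense sequence. Let $\Sigma_\a$ and $O_\a$ be the corresponding class and face. The conditional plan $\hat\pi_\a$ is the normalized restriction of $\hat\pi_\alpha$ to $\Sigma_\a$. Call its marginals $\mu_\a,\nu_\a$, and set $T_\a:=\supp\nu_\a$.

Let $S$ be a Borel set of full $\mu$-measure on which \eqref{E_face} and Lemma \ref{L_class} hold, $x\in\supp\mu_{\a(x)}$, and the densities $d\mu_\a/d\Ha^h$ and $d\mu/d\Leb^d$ are positive and finite. If $f_\a$ is the quotient of these densities, then \eqref{E_regular} holds. So $\{S_\a,O_\a\}$ is a regular directed partition.

Since $\Sigma_\a\subset\supp\hat\pi_\a$ and the relation $\to$ is open, we have the following \emph{path property}. For all $\xi,\bar\xi\in\Sigma_\a$ there is $n\geq1$ such that
\begin{equation}\label{E_path}
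\hat\pi_\a^{\otimes n}\big\{(\xi_1,\dots,\xi_n):\xi\to\xi_1\to\dots\to\xi_n\to\bar\xi\big\}>0.
\end{equation}
In particular $\nu_\a(x+\ri O_\a)>0$ and $\mu_\a(y-\ri O_\a)>0$ for all $(x,y)\in\Sigma_\a$.

\begin{proposition}\label{P_fill}
Let $\gamma$ be a finite measure on $\{y-x\in O_{\a(x)}\}$ such that
\[
x_\sharp\gamma\ll\mu,\qquad(\a(x),y)_\sharp\gamma\ll(\a(x),y)_\sharp\hat\pi.
\]
Then $\gamma$ is admissible.
\end{proposition}

\begin{proof}
Let $(x,y)$ be distributed according to $\gamma$, and put $\a=\a(x)$. Given $(x,y)$, draw independently $\bar y$ from $\hat\pi_x$, $\bar x$ from the conditional measure of $\hat\pi_\a$ given $y$, and $\xi_1,\dots,\xi_n$ from $\hat\pi_\a$. Each of the pairs
\[
(x,\bar y),\ (\bar x,y),\ \xi_1,\dots,\xi_n
\]
has a law absolutely continuous with respect to $\hat\pi$, and a.e.\ belongs to $\Sigma_\a$. Let $\kappa_n$ be their joint law, restricted to the event $(\bar x,y)\to\xi_1\to\dots\to\xi_n\to(x,\bar y)$.

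On this event the displacements on the two sides of \eqref{E_cycle} lie in $O_\a$ and have the same sum, so \eqref{E_cycle} is an equality. By Lemma \ref{L_exchange}, $(x,y)_\sharp\kappa_n$ is admissible. By \eqref{E_path}, $\gamma\ll\sum_n2^{-n}(x,y)_\sharp\kappa_n$.
\end{proof}

In particular the measure
\begin{equation}\label{E_product}
\gamma^*:=\int(\mu_\a\otimes\nu_\a)\llcorner_{\{y-x\in\ri O_\a\}}\,m(d\a)
\end{equation}
is admissible.

\begin{corollary}\label{C_support}
$K(x)=T_\a\cap(x+O_\a)$ for $\mu$-a.e.\ $x$, where $\a=\a(x)$.
\end{corollary}

\begin{proof}
The inclusion $\subset$ is clear. By \eqref{E_max} for $\gamma^*$, the closed set $K(x)$ contains $T_\a\cap(x+\ri O_\a)$. Apply Lemma \ref{L_null} to $Y=T_\a\cap B$ for all open rational balls $B$. It shows that, for $\mu_\a$-a.e.\ $x$, the set $T_\a\cap(x+\ri O_\a)$ is dense in $T_\a\cap(x+O_\a)$.
\end{proof}

\begin{proposition}\label{P_connected}
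The following holds for a.e.\ $\a$. Let $\pi\in\Pi(\mu_\a,\nu_\a)$ be concentrated on $\Gamma\subset\{x\in S_\a,\ y-x\in O_\a\}$. Let $x_0$ be an $\Ha^h$-density point of $S_\a$ in the first projection of $\Gamma$, and let $\nu_\a(x^*+\ri O_\a)>0$. Then a chain \eqref{E_chain} leads from $x_0$ to $x^*$.
\end{proposition}

\begin{proof}
Let $R$ be the set of endpoints of those chains from $x_0$ for which $n\ge1$ and $y_i-x_{i+1}\in\ri O_\a$ for all $i$. It is open, and $\mu_\a(R)>0$ by the choice of $x_0$. The set $Y:=\{y:y-\ri O_\a\subset R\}$ is closed. If $(x,y)\in\Gamma$ and $x\in R$, then $y\in Y$. Hence $\mu_\a(R)\le\nu_\a(Y)$.

On the other hand, Lemma \ref{L_null} shows that $y\in Y$ implies $x\in R$ for $\hat\pi_\a$-a.e.\ pair. Comparing masses, the two conditions are equivalent on a set $\Sigma'\subset\Sigma_\a$ of full $\hat\pi_\a$-measure.

If $(x,y)\to(\bar x,\bar y)$ in $\Sigma'$ and $\bar x\in R$, then $\bar y\in Y$, and so $x\in R$. By \eqref{E_path} any two points of $\Sigma'$ are joined by a path in $\Sigma'$. Therefore $\mu_\a(R)=1$. So some $(x,y)\in\Gamma$ has $x\in R$ and $y\in x^*+\ri O_\a$, which gives $x^*\in R$.
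\end{proof}

\section{Disintegration on the space-time partition}\label{S_dis}

This section proves Theorem \ref{T_density}. Write $P\prec_\a Q$ if $Q-P$ is a positive multiple of $(1,w)$ with $w\in\ri O_\a$.

Let $P,Q\in Z_\a$, with $P=Q$ or $P\prec_\a Q$. Choose $x\in S_\a$ and $y\in T_\a$ with $(0,x)\prec_\a P$ and $Q\prec_\a(1,y)$. Then $y-x\in\ri O_\a$ and $[P,Q]\subset D(x,y)\subset Z_\a$. Corollary \ref{C_support} gives $(x,y)\in\supp\hat\pi_\a$. Since these are open conditions on the pair, for a.e.\ $\a$ and all such $P,Q$,
\begin{equation}\label{E_diamond}
\hat\pi_\a\big\{(x,y)\text{ inner}:P,Q\in D(x,y)\big\}>0.
\end{equation}

Keep only the indices for which this holds and $\hat\pi_\a(\hat\Gamma\cap\Sigma_\a)=1$. If $Z_{\a_1}$ meets $Z_{\a_2}$, there are inner pairs $\xi_i\in\hat\Gamma\cap\Sigma_{\a_i}$ whose sets $D$ meet. By Lemma \ref{L_carriage}(2) they have the same face. The common point then shows that they have the same leaf and that $\xi_1\to\xi_2\to\xi_1$. So $\a_1=\a_2$, and the $Z_\a$ are disjoint.

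There are countably many cells with $h=d$, and on them we set $J_\a:=f_\a=1/m(\{\a\})$. By disjointness, the other indices can be treated in finitely many groups. We thus fix $h<d$ and the coordinates, consider only indices with horizontal face, and put $k:=d-h$.

Now $Z_\a$ is the graph of an affine map $p\mapsto\ell^p(\a)\in\R^k$ over an open set $U_\a\subset(0,1)\times\R^h$. We transfer $\prec_\a$ to $U_\a$ and set
\[
\A_p:=\{\a:p\in U_\a\},\qquad\A_{p,q}:=\{\a\in\A_p\cap\A_q:p\prec_\a q\}.
\]
The Borel map $\ell^p:\A_p\to\R^k$ is injective.

\begin{lemma}\label{L_slice}
Let $r=(1-\lambda)p+\lambda q$ with $0<\lambda<1$, and let $m'\le m\llcorner_{\A_{p,q}}$. Suppose that $\beta_0^k\,\ell^p_\sharp m'\le\Leb^k$ and $\beta_1^k\,\ell^q_\sharp m'\le\Leb^k$, where $\beta_0>0$ and $\beta_1\ge0$. Then
\[
\big((1-\lambda)\beta_0+\lambda\beta_1\big)^k\,\ell^r_\sharp m'\le\Leb^k.
\]
\end{lemma}

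\begin{proof}
By monotone convergence we may assume that, $m'$-a.e., $\ell^p$ and $\ell^q$ are bounded and the measure in \eqref{E_diamond}, for the points over $p$ and $q$, is at least $\varepsilon>0$. Then $\varepsilon m'=\a(x)_\sharp\sigma$ for a measure $\sigma\le\hat\pi$ carried by the pairs in \eqref{E_diamond}. Apply Lemma \ref{L_unique} to the points over $p$ and $q$. Their first $h$ spatial coordinates are constant, so $(\ell^p,\ell^q)_\sharp m'$ is the only optimal plan for a l.s.c.\ convex cost on $\R^k$. Proposition \ref{P_area} in dimension $k$ gives the claim.
\end{proof}

\begin{lemma}\label{L_sliceac}
For every $p$, $\ell^p_\sharp(m\llcorner_{\A_p})\ll\Leb^k$.
\end{lemma}

\begin{proof}
Otherwise $\ell^p_\sharp(m\llcorner_\B)$ is singular for some $\B\subset\A_p$ with $m(\B)>0$. Apply Lemma \ref{L_flow} to the inner pairs with $\a(x)\in\B$ whose set $D(x,y)$ contains $P:=(p,\ell^p(\a(x)))$. They have positive measure by \eqref{E_diamond}.

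For $\sigma$-a.e.\ pair, $(t,x+tw_e)\prec_\a P$ for all $e\in E$ once $t$ is small. Restrict $\sigma$ to a nonnegligible set on which one value of $t$ works. Integrate \eqref{E_flow} over $e\in E$ and substitute $\zeta=x'+te$. This gives
\[
\int_{\R^h}\delta_\zeta\otimes\ell^{(t,\zeta)}_\sharp m^\zeta\,d\zeta\le C\Leb^d,\qquad m^\zeta:=\a(x)_\sharp\big(\sigma\llcorner_{\{\zeta\in x'+tE\}}\big)\le m\llcorner_\B.
\]
So for some $p_0=(t,\zeta)$ the measure $m^\zeta$ is nonzero and $\ell^{p_0}_\sharp m^\zeta\le C\Leb^k$. This measure is carried by $\A_{p_0,p}$. Since the sets $U_\a$ are open, its restriction $m'$ to $\A_{p_0,q}$ is nonzero for $q=p+\varepsilon(p-p_0)$ and small $\varepsilon$. Lemma \ref{L_slice} with $\beta_1=0$ gives $\ell^p_\sharp m'\ll\Leb^k$, contrary to the choice of $\B$.
\end{proof}

\begin{proof}[Proof of Points (1) and (2)]
Let $\rho_p$ be the density of the measure in Lemma \ref{L_sliceac}, and set $u_\a(p):=\rho_p(\ell^p(\a))^{-1/k}$. This number is positive and finite for a.e.\ $\a\in\A_p$. By injectivity, $\ell^p_\sharp(m\llcorner_\B)=\rho_p\Leb^k\llcorner_{\ell^p(\B)}$ for every Borel set $\B\subset\A_p$.

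Apply Lemma \ref{L_slice} to the restrictions of $m$ to $\{\a\in\A_{p,q}:u_\a(p)\ge\beta_0,\ u_\a(q)\ge\beta_1\}$, with $\beta_0,\beta_1$ rational. For all fixed $p,q,\lambda$ we get
\begin{equation}\label{E_concave}
u_\a\big((1-\lambda)p+\lambda q\big)\ge(1-\lambda)u_\a(p)+\lambda u_\a(q)\qquad\text{for a.e.\ }\a\in\A_{p,q}.
\end{equation}

Take rational balls $U\subset\R^{1+h}$ and $E\subset\R^h$, and consider the indices with $U\subset U_\a$ and $E\subset(\ri O_\a)'$. Let $p,r$ be near the center of $U$, with $r-p$ parallel to some $(1,e)$, $e\in E$. Prolong $[p,r]$ beyond $r$ to a segment $[p,q]$ whose length is half the radius of $U$. Then \eqref{E_concave} gives $u_\a(r)\ge(1-C|p-r|)u_\a(p)$, and the same holds with $p$ and $r$ exchanged. Any two points $p,r$ are joined by two segments with such directions and with length at most $C|p-r|$. Hence there is a ball $U_0$, obtained by shrinking $U$ by a factor depending only on $E$, such that for all $p,r\in U_0$
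\[
|\log u_\a(p)-\log u_\a(r)|\le C(U,E)\,|p-r|\qquad\text{for a.e.\ such }\a.
\]

For each $\a$ these countably many balls $U_0$ cover $U_\a$. So for a.e.\ $\a$ the restriction of $u_\a$ to rational points extends to a positive, locally Lipschitz function on $U_\a$. The extension is jointly Borel. By the last estimate, at each fixed $p$ it agrees with $u_\a(p)$ for a.e.\ $\a$. We replace $u_\a$ by it.

By \eqref{E_concave} for rational data and by continuity, $u_\a$ is concave on the segments in $U_\a$ with direction $(1,w')$, $w\in\ri O_\a$. By continuity again, the same holds for $w\in O_\a$. Set $J_\a:=u_\a^k/\omega_\a$, where the constant $\omega_\a$ is the area factor of $\aff O_\a$ over $\R^h$. This proves Point (2).

Finally, for every $p=(t,\zeta)$,
\[
\int_{\A_p}u_\a(p)^k\,\delta_{\ell^p(\a)}\,m(d\a)=\Leb^k\llcorner_{\{\rho_p>0\}}.
\]
Integration in $\zeta$ gives Point (1).
\end{proof}

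\begin{proof}[Proof of Point (3)]
For $\mu$-a.e.\ $x$ the set $T_\a$ meets $x+\ri O_\a$. So $Z_\a$ contains all points $P$ near $(0,x)$ with $(0,x)\prec_\a P$. By concavity, the limit $J^w(x):=\lim_{t\searrow0}J_\a(t,x+tw)$ exists for each $w\in\ri O_\a$.

Given $w,\bar w\in\ri O_\a$, choose $\eta\in(0,1)$ with $(\bar w-\eta w)/(1-\eta)\in\ri O_\a$. The half-line from $(\eta t,x+\eta tw)$ through $(t,x+t\bar w)$ stays in $Z_\a$ for a time independent of small $t$. Concavity gives
\[
J_\a(t,x+t\bar w)\ge(1-Ct)^kJ_\a(\eta t,x+\eta tw).
\]
Hence $J^{\bar w}\ge J^w$, and by symmetry the limit does not depend on $w$.

By Lemma \ref{L_flow}, every set of positive $\mu$-measure in our group of cells contains, up to a negligible set, a compact set $X$ as in that lemma. Fix $e\in E$. The map $F_t(x):=x+tw_e$ translates almost all of $X\cap S_\a$ into $Z_\a(t)$. By \eqref{E_regular}, Point (1) and disjointness, the measure $(F_t)_\sharp(\Leb^d\llcorner_X)$ has density $1/j_t(x)$ at $F_t(x)$, where $j_t(x):=J_\a(t,F_t(x))/f_\a(x)$. Therefore
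\[
j_t\ge(1-2t)^d\ \text{ a.e.\ on }X,\qquad\int_Xj_t\,d\Leb^d\le\Leb^d(X_{Ct}),
\]
the first inequality being \eqref{E_flow}. As $t\to0$, the limit of $j_t$ is at least $1$ a.e. By Fatou's lemma its integral is at most $\Leb^d(X)$. So it equals $1$ a.e.\ on $X$.
\end{proof}

\section{Proof of Theorem \ref{T_main}}\label{S_proof}

Take the partition and the sets $T_\a$ of Section \ref{S_cyc}. By Corollary \ref{C_support} the two definitions of $K(x)$ agree a.e. Point (1) is then contained in \eqref{E_max}, and Point (3) follows from \eqref{E_face}.

By \eqref{E_max}, all maximal plans have the same conditional supports. Conversely, an optimal plan with $\supp\pi_x=K(x)$ a.e.\ charges $x+\ri O_x$, so it is maximal. If $\pi$ is optimal and $0<\varepsilon<1$, then $(1-\varepsilon)\pi+\varepsilon\hat\pi$ is maximal. This proves Point (2). The faces $O_x$, the leaves, the supports $\Sigma_\alpha$, their classes and the sets $T_\a$ are all determined by $\mu$ and $K$. So they do not depend on the choice of $\hat\pi$.

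It is thus enough to prove Point (4) for $\hat\pi$. Property (S1) follows from Point (1) and from Lemma \ref{L_affine} applied in each cell. Property (S2) follows from Proposition \ref{P_connected}, because $\mu$-a.e.\ point satisfies the conditions imposed there on $x_0$ and on $x^*$.

Let finally $c$ be finite, hence continuous. By Lemma \ref{L_carriage}(1) and continuity, $\supp\hat\pi$ is $c$-cyclically monotone. It contains $\{x\}\times K(x)$ for a.e.\ $x$. For a finite nonnegative l.s.c.\ cost with finite minimum, every plan concentrated on a $c$-cyclically monotone set is optimal \cite[Theorem 5.10(ii)]{Vi}. This gives Point (5). \qed

\subsection{The case of an absolutely continuous target}

\begin{proof}[Proof of Corollary \ref{C_ac}]
The construction applies also to the reverse problem, from $\nu$ to $\mu$ with cost $c(-\,\cdot)$. By averaging, we may take $\hat\pi$ maximal for both problems. We obtain faces $O^y$ of $c$ such that $y-x\in O^y$ a.e.\ for every admissible measure.

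Apply this to the measure $\gamma^*$ of \eqref{E_product}. Since $\mu_\a(y-\ri O_\a)>0$ for $\nu_\a$-a.e.\ $y$, (F1) gives $O_x\subset O^y$ $\hat\pi$-a.e. By symmetry $O_x=O^y$. Hence the leaf of $x$ and the reverse leaf of $y$ determine each other.

Two classes of one leaf cannot contain pairs $\xi,\bar\xi$ with the same second coordinate. Indeed, the predecessor of $\xi$ on a cycle would also point to $\bar\xi$, and conversely. So $\a(x)=\b(y)$ $\hat\pi$-a.e.\ for a Borel map $\b$, and the $\nu_\a$ are the conditional measures of $\nu$ given $\b$. They are absolutely continuous by Proposition \ref{P_regular} for the reverse problem.

If $\pi$ is optimal, the same argument applies to $(\pi+\hat\pi)/2$. It yields a map which agrees with $\b$ $\nu$-a.e., because both equal $\a(x)$ $\hat\pi$-a.e. Hence $\pi(\Gamma^*)=1$. Conversely, a plan with $\pi(\Gamma^*)=1$ belongs to $\Pi(\mu,\{\nu_\a\})$ and is optimal by (S1). This proves Point (1) and the last assertion.

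By Proposition \ref{P_fill}, the restriction to $\Gamma^*$ of any plan in $\Pi(\mu,\nu)$ is admissible. So if $B$ is negligible for all optimal plans, then $B\cap\Gamma^*$ is negligible for all plans, and Theorem \ref{T_Kellerer} applies. The converse in Point (2) follows from Point (1).
\end{proof}

\subsection{Decomposition for a prescribed plan}

\begin{lemma}\label{L_top}
Let $c=\iota_F$, and let $S_\a$ be a cell of dimension $d$ and positive mass. Then every optimal plan sends $\mu_\a$ to $\nu_\a$.
\end{lemma}

\begin{proof}
Here $O_\a=F$ and $\nu_\a\ll\nu$. Choose a Borel set $Y$ such that $\nu\llcorner_Y$ is equivalent to $\nu_\a$. Suppose that the restriction $\gamma$ of an optimal plan to $(S\setminus S_\a)\times Y$ is nonzero.

For $\gamma$-a.e.\ $(x,y)$, the point $y$ is the second coordinate of a point of $\Sigma_\a$. Thus $x\in T_\a-F$, and by Lemma \ref{L_null} we may assume $\nu_\a(x+\ri F)>0$. By \eqref{E_path}, for some $n$ the cycles
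\[
(x,y)\to\xi_1\to\dots\to\xi_n\to(x,y)
\]
have positive measure for $\gamma\otimes\hat\pi_\a^{\otimes n}$. Lemma \ref{L_exchange} and \eqref{E_max} give $h(x)=d$ and $y\in K(x)$ on almost all of them. So $x$ has the same leaf as $S_\a$, and the cycle shows that $x\in S_\a$, a contradiction.

Thus in every optimal plan $Y$ receives mass only from $S_\a$. Since $\hat\pi$ sends $S_\a$ into $Y$, we get $\mu(S_\a)=\nu(Y)$. So every optimal plan sends $\mu\llcorner_{S_\a}$ to $\nu\llcorner_Y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C_plan}]
We use the dimensional reduction scheme of \cite{BD,BB}. Let $\underline\pi$ be optimal, and start from the partition of Theorem \ref{T_main}. Given a regular directed partition $\{S_\b,O_\b\}$ with $y-x\in O_\b$ $\underline\pi_\b$-a.e., refine it by applying Theorem \ref{T_main}, in the plane of each cell, to the data $(\iota_{O_\b},\mu_\b,\underline\nu_\b)$.

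To do this measurably, choose $\hat\pi$ as in Section \ref{S_max}, but among the plans of $\Pi(\mu,\{\underline\nu_\b\})$ with displacements in the faces $O_\b$. Then $\hat\pi_\b$ is maximal for its own problem for a.e.\ $\b$. Otherwise the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} would select competitors for one test set on a nonnegligible set of indices, and gluing them would contradict the choice of $\hat\pi$. The new index map is obtained from $\hat\pi$ by the Borel operations of Sections \ref{S_first} and \ref{S_cyc}, with $\b$ added to the label of the leaf. Faces of $O_\b$ are faces of $c$, so iterated disintegration shows that the result is again a regular directed partition.

Suppose that a new cell has the same dimension as the old one. By Lemma \ref{L_top}, $\underline\pi$ and $\hat\pi$ have the same conditional marginals on it. So Proposition \ref{P_connected} gives (S2) for this cell, and we do not refine it again. All other cells have lost at least one dimension, and therefore the process stops after at most $d+1$ refinements.

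A plan which has the conditional marginals of $\underline\pi$ for the final partition has them for all earlier ones. If it is optimal, Point (1) of Theorem \ref{T_main}, applied at each step, shows that its displacements lie in the final faces. The converse in (S1) is Lemma \ref{L_affine}.
\end{proof}

\subsection{Relatively open cells and examples}

\begin{proposition}\label{P_open}
Let $c$ be finite and superlinear, and let $\mu,\nu$ have compact support. Then, outside a negligible set of indices, there are pairwise disjoint sets $\tilde S_\a$, open in $\aff S_\a$, with $\mu_\a(\tilde S_\a)=1$. The conditional measures of $\Leb^d\llcorner_{\bigcup\tilde S_\a}$ on them are absolutely continuous with respect to $\Ha^h$.
\end{proposition}

\begin{proof}
Applied to $\hat\pi$, \cite[Theorem 1.1]{BB} gives disjoint relatively open sets $S'_\b$ and parallel faces $O'_\b$ of the same dimension. The sets cover $\Leb^d$-almost all of $\R^d$, the conditional measures of $\Leb^d$ on them are absolutely continuous, and $y-x\in O'_{\b(x)}$ $\hat\pi$-a.e. Moreover, outside a $\mu$-negligible set $N$, any two points of $S'_\b$ are joined by a chain of pairs of $\hat\Gamma$ with $y_i-x_i,\ y_i-x_{i+1}\in O'_\b$. In particular $O_x\subset O'_{\b(x)}$ a.e.

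By Lemma \ref{L_null}, for $\mu$-a.e.\ $\bar x$, with $\b=\b(\bar x)$, there is $(x,y)\in\hat\Gamma$ such that $x\in S'_\b\setminus N$, $y-x\in O'_\b$ and $y-\bar x\in\ri O'_\b$. Append $(x,y)$ to a chain from $\bar x$ to $x$. In reverse order these pairs satisfy \eqref{E_cycle} with equality, and $(\bar x,y)$ is one of the exchanged pairs. Lemma \ref{L_carriage}(1) gives $\dim O'_\b\le h(\bar x)$. Thus $O_x=O'_{\b(x)}$ a.e. So $\mu_\alpha$ is carried by the open union $G_\alpha$ of the countably many $S'_\b$ with $(O'_\b,\aff S'_\b)=\alpha$.

The set $\Sigma_\alpha$ is compact and its classes are open. By Lemma \ref{L_class}, each $x\in S_\a$ therefore has positive distance from the union of the other cells of its leaf. Let $\tilde S_\a$ be the set of points of $G_\alpha$ which are strictly closer to $S_\a$ than to that union. These sets arise from the $S'_\b$ by countable unions and subdivisions inside each leaf, so the conditional measures remain absolutely continuous.
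\end{proof}

\begin{example}\label{Ex_open}
The compactness assumption cannot be dropped. On $\R^2$ consider the finite, superlinear, convex cost
\[
c(v):=\sup_{p\ge0}\big\{p|v_2|+p^2(|v_1|-2)-p^4\big\}.
\]
Its zero set is $O:=[-2,2]\times\{0\}$. This is the only face containing $0$. Indeed, a larger face would be two-dimensional and would give a minorant $qv_2$ of $c$ with $q\ne0$, whereas $c(0,v_2)\le v_2^2/8$. For $p\ge0$ and $R(p):=4p+4p^3$ we have
\begin{equation}\label{E_support}
c(v)\ge c(0,R(p))+p\,(v_2-R(p))+p^2|v_1|.
\end{equation}

Let $I_0\subset[0,1]$ be compact and nowhere dense, with positive measure. Let $I_j$, $j\geq1$, be the closed middle thirds of the bounded components of its complement. Put $p_0:=0$, $p_j:=1/\Leb^1(I_j)$ for $j\geq1$, and $Q_j:=I_j\times[0,1]$. Let $\mu$ be uniform on each $Q_j$, with masses $m_j>0$ such that $\sum m_jp_j^4<\infty$. Define $\mathtt T(x):=x+(0,R(p_j))$ on $Q_j$, and $\nu:=\mathtt T_\sharp\mu\ll\Leb^2$.

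For $x\in Q_j$ set $\phi(x):=p_jx_2$ and $\psi(\mathtt T(x)):=c(0,R(p_j))+p_jx_2$. For $x\in Q_i$ and $y\in\mathtt T(Q_j)$, \eqref{E_support} gives
\[
c(y-x)-\psi(y)+\phi(x)\ge p_j^2|y_1-x_1|+(p_i-p_j)x_2\ge0,
\]
because $|y_1-x_1|\ge1/p_j$ when $j\ge1$ and $i\ne j$. The left-hand side vanishes for $y=\mathtt T(x)$, and $\phi,\psi$ are integrable. So $\mathtt T$ is optimal.

Suppose that $\mu$-almost all of $\R^2$ is covered by disjoint relatively open cells, each with a parallel face of the same dimension, and that $\mathtt T(x)-x$ lies in the face of the cell of $x$ for $\mu$-a.e.\ $x$. For a.e.\ $x\in Q_0$ this face is $O$. So the cell contains a horizontal neighborhood of $x$, and hence a segment $I_j\times\{x_2\}$ with $j\ge1$. For some $j$ this happens for a nonnegligible set of heights $x_2$. A nonnegligible part of $Q_j$ then has face $O$, while its displacement is $(0,R(p_j))\notin O$. This is a contradiction.
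\end{example}

\begin{example}\label{Ex_targets}
Let $d=1$ and $c(v)=\max\{|v|,v^2/10\}$. Let $\mu$ be uniform on $[-2,-1]\cup[1,2]$ and $\nu$ uniform on $[-1,1]$. The minimal cost is $1$. The cells are the two intervals, with faces $[0,10]$ and $[-10,0]$ and with targets $[-1,0]$ and $[0,1]$. The map $x\mapsto x-2\operatorname{sign}x$ moves each cell along its face, but its cost is $2$. So a characterization of optimality in $\Pi(\mu,\nu)$ must restrict the targets too. The equivalence in Point (5) of \cite[Theorem 9.2]{BB} has to be read with such a restriction, as in Corollary \ref{C_ac}.
\end{example}

\appendix

\section{The area estimate and negligible sets for couplings}\label{S_app}

The following is McCann's Jacobian inequality \cite{Mc}, in a form which survives approximation of the cost.

\begin{proposition}\label{P_area}
Let $g:\R^n\to[0,+\infty]$ be convex and l.s.c. Let $\rho_0,\rho_1$ be compactly supported finite measures of equal mass, with finite minimal cost for $g(y-x)$. Assume that $j_i\rho_i\le\Leb^n$, where $j_0>0$ and $j_1\ge0$. Then some optimal plan $\gamma$ satisfies
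\[
\big((1-t)j_0^{1/n}+tj_1^{1/n}\big)^n\,\big((1-t)x+ty\big)_\sharp\gamma\le\Leb^n,\qquad0<t<1.
\]
\end{proposition}

\begin{proof}
First let $g$ be smooth, with $D^2g$ bounded and uniformly positive. By \cite{GM} the optimal plan is unique and is induced by a map $\mathtt T$. Moreover, for a.e.\ $x$ the point $\mathtt T(x)$ attains the minimum in a potential
\[
\phi(x)=\min_{y\in\supp\rho_1}\{g(y-x)-\psi(y)\},
\]
which is semiconcave. At the Alexandrov points of $\phi$ we have $\nabla\phi(x)=-\nabla g(\mathtt T(x)-x)$ and $D^2\phi(x)\le G:=D^2g(\mathtt T(x)-x)$. So $\mathtt T$ is approximately differentiable a.e., and $D\mathtt T=G^{-1}(G-D^2\phi)$ has real eigenvalues $\lambda_i\ge0$.

By Lemma \ref{L_cross} for $g$, cyclical monotonicity and strict convexity, the map $\mathtt T_t(x):=(1-t)x+t\mathtt T(x)$ is injective on a set of full measure. Let $f$ be the density of $\rho_0$. By the change of variables formula \cite[Lemma 5.5.3]{AGS}, the measure $(\mathtt T_t)_\sharp\rho_0$ has density $f(x)/\prod_i(1-t+t\lambda_i)$ at $\mathtt T_t(x)$.

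If $j_1>0$, the reverse plan is also induced by a map. So $\mathtt T$ is essentially injective, and the same formula gives $\prod_i\lambda_i\ge j_1f$. This is trivial if $j_1=0$. By the concavity of the geometric mean,
\[
\prod_i(1-t+t\lambda_i)^{1/n}\ge1-t+t\prod_i\lambda_i^{1/n}\ge f^{1/n}\big((1-t)j_0^{1/n}+tj_1^{1/n}\big),
\]
which is the claim.

For general $g$, the convex Lipschitz functions $g_l(v):=\inf_w\{g(w)+l|v-w|\}$ increase to $g$. Mollify $g_l$ and add a small multiple of $|v|^2$, obtaining a cost as above which is within $1/l$ of $g_l$ on $\supp\rho_1-\supp\rho_0$. Let $\gamma_l$ be its optimal plan, and let $\gamma$ be a weak limit point of the $\gamma_l$. For every $i$ and every competitor $\gamma'$, along the subsequence,
\[
\int g_i\,d\gamma\le\liminf_l\int g_l\,d\gamma_l\le\int g\,d\gamma'.
\]
Letting $i\to\infty$ shows that $\gamma$ is optimal. The density bound passes to weak limits.
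\end{proof}

The next result is a consequence of the duality theory of Kellerer \cite{Kel}. It is stated in this form in \cite[Proposition 2.1]{BGMS}, where it is also used to find monotone sets of full measure, as we do in Lemma \ref{L_carriage}.

\begin{theorem}\label{T_Kellerer}
Let $\sigma_1,\dots,\sigma_n$ be probabilities on Polish spaces, and let $B$ be a Borel subset of the product. If $B$ is negligible for every coupling of $\sigma_1,\dots,\sigma_n$, then there are $\sigma_i$-negligible sets $N_i$ such that $B\subset\bigcup_i\{\omega:\omega_i\in N_i\}$.
\end{theorem}

\end{document}
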